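\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\title[Resonant parameters for string averaging]{Resonant parameters for the generalized relaxation of string averaging operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{convex feasibility problem; string averaging; generalized relaxation; tangent sets; piecewise contraction}
\subjclass[2020]{90C25; 47J25; 37E05}

\begin{document}
\begin{abstract}
We determine the relaxation parameters and weights for which the generalized relaxation of a string averaging operator improves the order of convergence when two of the convex sets touch. The answer depends neither on the order of contact nor on the dimension. For one string of $\alpha$-relaxed projections, convergence is linear from every starting point if and only if the outer relaxation parameter is $1$ and $\alpha=2\cos(\pi/n)$ with $n\geq3$ odd. For all other choices, the worst-case error has the sublinear order that is already guaranteed without extrapolation. For arbitrary strings, the criterion is that an explicit interval map has no periodic orbit. For two opposite overrelaxed strings, the accelerating weights form an uncountable set of Hausdorff dimension zero. The estimates remain uniform when the sets overlap slightly.
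\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the choice of parameters in a fixed point iteration for finding a common point of closed convex sets $C_1,\dots,C_m$. The string averaging method \cite{CEH} applies operators successively along strings of indices and averages the endpoints. Its generalized relaxation multiplies the resulting displacement by a computable step size, an idea that goes back to \cite{GPR,P}. Cegielski and Censor \cite{CC} gave such a step size for a composition of cutters. Nikazad and Mirzapour \cite{NM} extended it to averaged strings of strictly relaxed cutters. Their algorithm has inner parameters $\alpha_i\in(0,2)$, an outer parameter $\lambda\in(0,2)$ and weights $\omega_t$. They prove weak convergence, and they point out in \cite[Section 3.1]{NM} that their error estimate is not enough to select the $\alpha_i$.

Extrapolated string averaging converges linearly under bounded linear regularity \cite{BKRZ}, but so does the method without extrapolation. Acceleration matters most when this regularity fails, as it does for two tangent balls. The general bounds, which rest on H\"older regularity, are then sublinear \cite{BLT}. The closest faster result known to us is that of Arefidamghani et al.\ \cite{ABBIS}. They show that the circumcentered-reflection method converges linearly for a class of epigraphs and a supporting hyperplane, when it is started on the hyperplane. In smooth minimization, Davis, Drusvyatskiy and Jiang \cite{DDJ} obtain nearly linear convergence at degenerate minimizers by scheduling long Polyak steps between many short steps.

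This raises a question about the algorithm of \cite{NM}, which has neither an invariant hyperplane nor a schedule: for which constant parameters does it improve the order of convergence on touching sets? We answer it for relaxed metric projections, when two sets have contact of order $p>1$ and the others are inactive at the contact point. Call the parameters \emph{resonant} if $\lambda=1$ and the interval map \eqref{G} below has no periodic orbit. There are two cases.
\begin{itemize}
\item For resonant parameters the error is $O(e^{-c\sqrt k})$ from every starting point. It is $O(e^{-ck})$ if the two sets do not occur in both orders in the strings.
\item For all other parameters the worst-case error has the exact order $k^{-1/(2p-2)}$.
\end{itemize}
For one string and a common parameter $\alpha$, the resonant values are
\[
2\cos\frac{\pi}{3}=1,\qquad 2\cos\frac{\pi}{5}=\frac{1+\sqrt5}{2},\qquad 2\cos\frac{\pi}{7}=1.8019\ldots,\qquad\ldots
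\]
The reason is that the iterates jump across the narrow gap between the sets, and the jumps follow the interval map. A periodic orbit can trap them in a zigzag. If there is none, the normal components of the projection steps must nearly cancel again and again, and each cancellation produces a long step.

Section \ref{pre} fixes the algorithm and the geometric setting. In Section \ref{main} we derive the interval map and prove both cases. In Section \ref{apl} we apply the criterion to disjoint strings and to opposite strings.

\section{Preliminaries and Notations}\label{pre}
Let $C_1,\dots,C_m$, $m\geq2$, be closed convex subsets of a real Hilbert space $H$ with $S=\bigcap_iC_i\neq\emptyset$. We write $P_i$ for the metric projection onto $C_i$ and put
\[
T_i=Id+\alpha_i(P_i-Id),\quad \alpha_i\in(0,2),\qquad D(x)=\max_i d(x,C_i).
\]
The positive part of a number $u$ is $u_+$.

\begin{definition}
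Let $I^1,\dots,I^E$ be ordered subsets of $\{1,\dots,m\}$, called strings, which together contain every index. Let $U_t$ be the operator that applies the $T_i$, $i\in I^t$, in the given order. The string averaging operator is $T=\sum_t\omega_tU_t$, where $\omega_t>0$ and $\sum_t\omega_t=1$.
\end{definition}

A position $\ell$ in a string is called a substep. It has an index $i(\ell)$ and the weight $\omega_\ell$ of its string. When $T(x)$ is evaluated, let $u_\ell$ be the input of the substep, $\pi_\ell=P_{i(\ell)}u_\ell$ and $y_\ell=\alpha_{i(\ell)}(\pi_\ell-u_\ell)$. The step size $\sigma_{max}$ of \cite{NM}, in the form given in \cite[Section 4.1]{NM}, is $\sigma(x)=N(x)/\|T(x)-x\|^2$, where
\[
N(x)=\sum_\ell\omega_\ell\Big(\frac1{\alpha_{i(\ell)}}-\frac12\Big)\|y_\ell\|^2+\frac12\sum_t\omega_t\|U_t(x)-x\|^2 .
\]
Put $T_\sigma(x)=x+\sigma(x)(T(x)-x)$ for $x\notin S$, and $T_\sigma(x)=x$ for $x\in S$.

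\begin{algorithm}[\cite{NM}]\label{alg}
Choose $\lambda\in(0,2)$ and $x^0\in H$. For $k\geq0$ set
\[
x^{k+1}=x^k+\lambda\big(T_\sigma(x^k)-x^k\big).
\]
\end{algorithm}

We write $A\lesssim B$ or $A=O(B)$ for inequalities up to a positive constant, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, constants and smallness thresholds depend only on the parameters of the algorithm and on $p,R,c_0,c_1$ in Definition \ref{contact}. The first lemma essentially restates facts from \cite{CC,NM}.

\begin{lemma}\label{basic}
Let $x\notin S$ and $\Lambda_x(x')=\sum_\ell\omega_\ell\langle y_\ell,\pi_\ell-x'\rangle$. Then $\Lambda_x(x)\asymp D(x)^2$, and $T_\sigma(x)$ is the projection of $x$ onto the hyperplane $\{\Lambda_x=0\}$. Moreover $\|T_\sigma(x)-x\|\gtrsim D(x)$, the operator $T_\sigma$ is continuous outside $S$, and
\begin{equation}\label{fejer}
\|x^{k+1}-x^*\|^2\leq\|x^k-x^*\|^2-\lambda(2-\lambda)\|T_\sigma(x^k)-x^k\|^2\qquad(x^*\in S).
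\end{equation}
\end{lemma}
\begin{proof}
The vector $u_\ell-x$ is the sum of the earlier displacements in the same string, and $\pi_\ell-x=y_\ell/\alpha_{i(\ell)}+(u_\ell-x)$. This gives $\Lambda_x(x)=N(x)$. From $|d(u_\ell,C_i)-d(x,C_i)|\leq\|u_\ell-x\|$ we get $\max_\ell\|y_\ell\|\asymp D(x)$ by induction along the strings. Hence $N(x)\asymp D(x)^2$ and $\|T(x)-x\|\lesssim D(x)$. Each term of $\Lambda_x$ is nonpositive on $S$, so the gradient $x-T(x)$ of $\Lambda_x$ is nonzero. Thus $T_\sigma(x)$ is the projection of $x$ onto the half-space $\{\Lambda_x\leq0\}\supset S$, and the assertions follow.
\end{proof}

From now on $H=H_0\times\mathbb R$ with $H_0\neq\{0\}$, and points are written $x=(\xi,z)$.

\begin{definition}\label{contact}
Closed convex sets $C_1^0,\dots,C_m^0$ have a \emph{contact of order} $p>1$ at the origin if there are $R,c_0,c_1>0$ with the following properties. The sets $C_i^0$, $i\geq3$, contain the ball $B(0,R)$. Inside this ball,
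\[
C_1^0=\{z\leq-f_1(\xi)\},\qquad C_2^0=\{z\geq f_2(\xi)\},
\]
where $f_1,f_2\geq0$ are convex on $\{\|\xi\|<R\}$ and $f=f_1+f_2$ satisfies
\[
c_0\|\xi\|^p\leq f(\xi)\leq c_1\|\xi\|^p .
\]
The problem with \emph{overlap} $\eta\geq0$ has $C_1=C_1^0+(0,\eta)$ and $C_i=C_i^0$ for $i\geq2$.
\end{definition}

Two externally tangent ellipsoids give an example with $p=2$. No differentiability is required. We always work in this setting with $\eta$ small, and \emph{no constant depends on $\eta$}. Note that $0\in S$, and that $S=\{0\}$ if $\eta=0$. Near the origin $C_i=\{r_i\leq0\}$ for $i=1,2$, where
\[
r_1(x)=z+f_1(\xi)-\eta,\qquad r_2(x)=f_2(\xi)-z .
\]
We also use the notation
\[
\mathbf r=(r_1,r_2),\qquad r=\max(r_1,r_2),\qquad g=r_1+r_2=f(\xi)-\eta,\qquad \tau=r_1-r_2 .
\]
For small $\rho$ the convex functions $f_i$ are $O(\rho^p)$ on $\{\|\xi\|<4\rho\}$. Therefore
\begin{equation}\label{lip}
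f_1,f_2\text{ are Lipschitz on }\{\|\xi\|<2\rho\}\text{ with constant }O(\rho^{p-1}).
\end{equation}

\begin{lemma}\label{eb}
If $\|x\|$ is small and $x\notin S$, then $r(x)\gtrsim\|x\|^{p-1}d(x,S)$. If also $g(x)\leq0$, then $r(x)\geq d(x,S)$.
\end{lemma}
\begin{proof}
If $g(x)\leq0$, a vertical move of length $r(x)$ takes $x$ into $S$. Let $g(x)>0$ and $\xi'=\eta\xi/f(\xi)$. By convexity, $g(\xi',z)\leq0$ and $r(\xi',z)\leq r(x)$. Hence
\[
d(x,S)\leq r(x)+\|\xi-\xi'\|=r(x)+\frac{\|\xi\|\,g(x)}{f(\xi)}\leq r(x)+\frac{2r(x)}{c_0\|\xi\|^{p-1}} .
\]
This suffices if $|z|\leq\|\xi\|$. Otherwise $\eta<f(\xi)\leq|z|/2$, and so $r(x)\geq|z|-\eta\geq\|x\|/4\geq d(x,S)/4$.
\end{proof}

\section{Main result}\label{main}
We first describe the algorithm for two disjoint parallel half-spaces, which is what the sets look like at the scale of the gap. Let $w_1$ be the total weight of the strings containing $1$ but not $2$, and $w_{12}$ that of the strings containing both, with $1$ first. Define $w_2$ and $w_{21}$ symmetrically, and let $W_i=w_i+w_{12}+w_{21}>0$. At a point with residuals $\mathbf r$, the weighted lengths of the moves toward the two half-spaces are
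\begin{align*}
\bar\mu_1(\mathbf r)&=\alpha_1\big[(w_1+w_{12})(r_1)_++w_{21}\big(r_1+\alpha_2(r_2)_+\big)_+\big],\\
\bar\mu_2(\mathbf r)&=\alpha_2\big[(w_2+w_{21})(r_2)_++w_{12}\big(r_2+\alpha_1(r_1)_+\big)_+\big].
\end{align*}
On $\{\max(r_1,r_2)>0\}$ we have $\bar\mu_1+\bar\mu_2\asymp\max(r_1,r_2)$. On this set the function $\Phi=(\bar\mu_1-\bar\mu_2)/(\bar\mu_1+\bar\mu_2)$ is invariant under positive scaling, and
\begin{equation}\label{philip}
|\Phi(\mathbf r)-\Phi(\mathbf r')|\lesssim\frac{\|\mathbf r-\mathbf r'\|}{\max(r_1,r_2)} .
\end{equation}
For $\chi\in\mathbb R$ and $v\in[-1,1]\setminus\{0\}$ define
\[
V(\chi)=\Phi(1+\chi,1-\chi),\qquad M(\chi)=(1-\lambda)\chi-\frac{\lambda}{V(\chi)},\qquad F(v)=V(-1/v),
\]
where $M$ is undefined at zeros of $V$. The map $M$ will describe the position $\tau/g$ of an iterate relative to the gap. The map $F$ will describe the imbalance between the two moves.

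For $v<0$ we have $F(v)=\Phi(1-v,-1-v)$, and for $v>0$ we have $F(v)=\Phi(v-1,v+1)$. So both branches are Lipschitz. In the coordinate $s=(1+v)/(1-v)\in[0,\infty]$ the map $F$ becomes
\begin{equation}\label{G}
G(s)=\begin{cases}\dfrac1{a(\alpha_1-s)_+},&0\leq s<1,\\[3mm] b\,(\alpha_2-1/s)_+,&1<s\leq\infty,\end{cases}
\qquad a=\frac{\alpha_2w_{12}}{\alpha_1W_1},\quad b=\frac{\alpha_1w_{21}}{\alpha_2W_2},
\end{equation}
with $1/0=\infty$. It is undefined at $s=1$, so a periodic orbit must avoid that point.

\begin{definition}
The parameters of Algorithm \ref{alg} are \emph{resonant} if $\lambda=1$ and $G$ has no periodic orbit.
\end{definition}

The following lemma compares a true step with this model.

\begin{lemma}\label{step}
Let $\rho$ be small, $\vartheta=\rho^{p-1}$, $\|x\|\leq\rho$ and $x\notin S$. Put $\hat x=(\hat\xi,\hat z)=T_\sigma(x)$ and $h=\|\hat x-x\|$. There is $v=v(x)\in[-1,1]$ such that:
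\begin{itemize}
\item[($i$)] $D(x)\asymp r(x)$ and $v=\Phi(\mathbf r(x))+O(\vartheta^2)$;
\item[($ii$)] $\hat x-x$ is parallel to a vector $(\zeta,v)\neq0$ with $\|\zeta\|\lesssim\vartheta$, and
\[
|v|h\lesssim r(x)\lesssim(|v|+\vartheta)h;
\]
\item[($iii$)] if $v\neq0$, then $\Delta=\frac12\big(g(\hat x)+v\tau(\hat x)\big)$ satisfies $0\leq\Delta\lesssim\vartheta^2h/|v|$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $0\in S$, the points $u_\ell,\pi_\ell,\hat x$ have norm at most $\rho$. In particular $y_\ell=0$ if $i(\ell)\geq3$. If $y_\ell\neq0$ and $i=i(\ell)$, then $r_i(\pi_\ell)=0$ and
\[
u_\ell-\pi_\ell=\nu_\ell n_\ell,\qquad \nu_\ell>0,\qquad n_\ell=(\zeta_\ell,(-1)^{i+1})\in\partial r_i(\pi_\ell).
\]
If $y_\ell=0$, put $\nu_\ell=0$. By \eqref{lip}, $\|\zeta_\ell\|\lesssim\vartheta$, so $f_1$ and $f_2$ change by $O(\vartheta^2\nu_\ell)$ between the points $u_\ell$, $\pi_\ell$ and $u_\ell+y_\ell$. Hence $\nu_\ell=r_i(u_\ell)_+(1+O(\vartheta^2))$, and the substep increases the other residual by $\alpha_i\nu_\ell(1+O(\vartheta^2))$. The same computation for the projections of $x$ gives $D(x)\asymp r(x)$. It follows that
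\[
\mu_i:=\sum_{i(\ell)=i}\omega_\ell\alpha_i\nu_\ell=\bar\mu_i(\mathbf r(x))+O(\vartheta^2r(x)),\qquad i=1,2 .
\]
This proves ($i$) with $v=(\mu_1-\mu_2)/(\mu_1+\mu_2)$.

The function $\bar\Lambda=\Lambda_x/(\mu_1+\mu_2)$ is a convex combination of the functions $\langle n_\ell,\cdot-\pi_\ell\rangle$. The indices $1$ and $2$ receive total weights $(1+v)/2$ and $(1-v)/2$. So its gradient is $(\zeta,v)$ with $\|\zeta\|\lesssim\vartheta$. By Lemma \ref{basic}, $h\|(\zeta,v)\|=\bar\Lambda(x)\asymp r(x)$, which proves ($ii$).

As $\bar\Lambda(\hat x)=0$, the number $\Delta$ is the same convex combination of
\[
r_i(\hat x)-\langle n_\ell,\hat x-\pi_\ell\rangle=f_i(\hat\xi)-f_i(\xi_\ell)-\langle\zeta_\ell,\hat\xi-\xi_\ell\rangle,
\]
where $i=i(\ell)$ and $\xi_\ell$ is the first component of $\pi_\ell$. These terms are nonnegative and $O(\vartheta\|\hat\xi-\xi_\ell\|)$. Finally $\|\xi_\ell-\xi\|\lesssim\vartheta r(x)\lesssim\vartheta h$ and $\|\hat\xi-\xi\|\lesssim\vartheta h/|v|$, which gives ($iii$).
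\end{proof}

\subsection{The interval map}
The map $F$ may expand distances in one step. Its high iterates nevertheless contract, because $\alpha_1\alpha_2<4$.

\begin{lemma}\label{contr}
There are $K\geq1$ and $\gamma\in(0,1)$ with the following property. If $F^j(v)$ and $F^j(v')$ are nonzero and of equal sign for $0\leq j<n$, then
\[
|F^n(v)-F^n(v')|\leq K\gamma^n|v-v'| .
\]
If $ab=0$, the left side vanishes once $n$ exceeds a constant.
\end{lemma}
\begin{proof}
Let $\beta_1=w_{12}/W_1$ and $\beta_2=w_{21}/W_2$. Then $\beta_1+\beta_2\leq1$, so $ab=\beta_1\beta_2\leq1/4$ and $(a\alpha_1)(b\alpha_2)<1$. Interchanging the indices $1$ and $2$ replaces $v$ by $-v$, so we may assume $b\alpha_2<1$. Then $G$ maps $(1,\infty]$ into $[0,1)$. Put
\[
Q(s)=1-as(\alpha_1-s),\qquad Q_0=1-\beta_1\alpha_1\alpha_2/4 .
\]
We have $Q\geq Q_0>ab$. The last inequality is clear if $\beta_1=0$, and otherwise $Q_0>1-\beta_1\geq\beta_2\geq ab$. Give $[0,1)$ the metric $ds/Q(s)$, which is equivalent to the distance in the coordinate $v$. Consider the intervals
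\[
Y_1=\{s<1:G(s)<1\},\qquad Y_2=\{s<1:G(s)>1\}.
\]

On $Y_1$ a direct computation gives
\begin{equation}\label{iso}
Q(G(s))=G'(s)Q(s),\qquad G(s)-s=Q(s)G(s)\geq Q_0/2,
\end{equation}
where we used $a\alpha_1<2$. Thus $G$ is an isometry on $Y_1$, and an orbit has at most $2/Q_0$ consecutive terms there.

On $Y_2$ we have $G^2(s)=b\big(\alpha_2-a(\alpha_1-s)_+\big)_+$. This function has slope $ab$ or $0$, and the slope is $0$ for $s>\alpha_1$. Since $Q\leq1$ on $[0,\alpha_1]$, the map $G^2:Y_2\to[0,1)$ contracts our metric by the factor $ab/Q_0<1$.

Apart from at most one initial and one final step, the $n$ steps split into single steps from $Y_1$ and double steps from $Y_2$, in the same way for both orbits. The double steps occur with bounded gaps. Since the branches of $F$ are Lipschitz, both assertions follow.
\end{proof}

An \emph{$\varepsilon$-orbit} is a sequence in $[-1,1]\setminus\{0\}$ with $|v_{j+1}-F(v_j)|\leq\varepsilon$. The next proof uses standard arguments for piecewise contractions; see \cite{Ke,LN} for the dynamics of such maps.

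\begin{lemma}\label{pseudo}
Let $B=K/(1-\gamma)$ and $0<\varepsilon\leq1/2$.
\begin{itemize}
\item[($i$)] An $\varepsilon$-orbit with all $|v_j|\geq2B\varepsilon$ satisfies $|F^j(v_0)-v_j|\leq B\varepsilon$. If it is infinite and periodic, then $F$ has a periodic orbit.
\item[($ii$)] If $F$ has no periodic orbit, then every $\varepsilon$-orbit with all $|v_j|\geq3B^2\varepsilon$ has $O(\log(1/\varepsilon))$ terms. It has $O(1)$ terms if $ab=0$.
\end{itemize}
\end{lemma}
\begin{proof}
($i$) We show by induction on $j$ that $|F^{j-i}(v_i)-v_j|\leq B\varepsilon$ for all $i\leq j$. By the induction hypothesis, the orbits of $F(v_i)$ and $v_{i+1}$ both begin with the signs of $v_{i+1},\dots,v_{j-1}$. Lemma \ref{contr} gives
\[
|F^{j-i}(v_i)-F^{j-i-1}(v_{i+1})|\leq K\gamma^{j-i-1}\varepsilon\qquad(i<j),
\]
and summation completes the induction. If $(v_j)$ has period $q$, then the orbit of $v_0$ stays at distance at least $B\varepsilon$ from $0$ and its signs have period $q$. By Lemma \ref{contr}, $F^{jq}(v_0)$ is a Cauchy sequence. Its limit is periodic by continuity.

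($ii$) Let $X_0=[-1,1]$ and $X_{n+1}=F(X_n\setminus\{0\})\subset X_n$. Removing a point splits at most one interval, so $X_n$ is a union of at most $n+1$ intervals, possibly degenerate. Applying Lemma \ref{contr} to each sign pattern shows that $X_n$ has measure at most $2K\gamma^n$. If $ab=0$, the measure is zero for large $n$. Choose $n$ so that the measure is at most $B\varepsilon$. We can take $n=O(\log(1/\varepsilon))$, and $n=O(1)$ if $ab=0$.

Suppose the $\varepsilon$-orbit contains $v_0,\dots,v_{2n+1}$. By ($i$), the points $v_j'=F^j(v_0)$ satisfy $|v_j'|\geq2B^2\varepsilon$. Two of $v_n',\dots,v_{2n+1}'$, say $v_i'$ and $v_j'$ with $i<j$, lie in the same interval of $X_n$. Repeating $v_i',\dots,v_{j-1}'$ gives a periodic $B\varepsilon$-orbit. The proof of ($i$) applies to it and yields a periodic orbit of $F$, a contradiction.
\end{proof}

\subsection{Error reduction for resonant parameters}

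\begin{theorem}\label{fast}
Assume the parameters are resonant. There is $c>0$ such that, for all small $\eta\geq0$ and all $x^0\in H$, Algorithm \ref{alg} satisfies
\[
d(x^k,S)\leq Le^{-c\sqrt k}\qquad(k\geq0).
\]
If $w_{12}w_{21}=0$, then $d(x^k,S)\leq Le^{-ck}$. Here $L$ may depend on a bound for $\|x^0\|$, but neither $c$ nor $L$ depends on $\eta$.
\end{theorem}
\begin{proof}
Fix a small $\rho_0>0$. For $\eta=0$, Lemmas \ref{eb} and \ref{step} bound $D$ below by a positive constant on the sphere $\|x\|=\rho_0$. The overlap changes $D$ by at most $\eta$, so such a bound holds for all small $\eta$. It extends outside the sphere because $D$ is convex and $D(0)=0$. By Lemma \ref{basic}, the iterates enter the ball of radius $\rho_0$ after $O(1+\|x^0\|^2)$ steps and stay there.

Consider an iterate in this ball and outside $S$, and renumber it as $x^0$. Put
\[
\rho=\|x^0\|,\qquad \vartheta=\rho^{p-1},\qquad \delta=d(x^0,S)\leq\rho,\qquad h_k=\|x^{k+1}-x^k\| .
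\]
We shall choose a large constant $A\geq1$ and then a small constant $\kappa\in(0,1/2]$. The implied constants below do not depend on $A$ or $\kappa$. Suppose that
\begin{equation}\label{stall}
d(x^{n+1},S)^2>(1-\kappa)\delta^2 .
\end{equation}
Our aim is to bound $n$.

Let $0\leq k\leq n$ and $v_k=v(x^k)$. By \eqref{fejer} and \eqref{stall},
\[
h_k\leq\sqrt\kappa\,\delta,\qquad \|x^k\|\geq d(x^k,S)\geq\delta/2,\qquad \|x^k-x^0\|\leq2\delta .
\]
Hence $\rho\leq5\|x^k\|$, and Lemma \ref{eb} gives
\begin{equation}\label{rlow}
r(x^k)\gtrsim\vartheta\delta .
\end{equation}
Lemma \ref{step}($ii$) now gives $|v_k|+\vartheta\gtrsim\vartheta/\sqrt\kappa$. Also, $g(x^k)\leq0$ would imply $\delta/2\leq r(x^k)\lesssim h_k\leq\sqrt\kappa\,\delta$. So, if $\kappa$ is small enough in terms of $A$,
\begin{equation}\label{away}
|v_k|\geq A\vartheta\quad\text{and}\quad g(x^k)>0\qquad(0\leq k\leq n).
\end{equation}

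Fix $k<n$ and use Lemma \ref{step} with $x=x^k$, $\hat x=x^{k+1}$ and $v=v_k$. Write $r=r(x)$, $\hat r=r(\hat x)$ and $\hat\tau=\tau(\hat x)$. Since $g>0$ at both points, $|r_2(x)|\leq r$ and $|r_2(\hat x)|\leq\hat r$. Since $|v|\geq\vartheta$,
\[
h\lesssim|\hat z-z|\leq r+\hat r+O(\vartheta h),\qquad r\lesssim|v|h .
\]
As $\vartheta$ is small, $h\lesssim r+\hat r$. Using $h\leq\delta$ and \eqref{rlow} at $\hat x$, we obtain
\[
\frac h{|v|}\lesssim\frac r{|v|}+\frac{\hat r}{|v|}\lesssim h+\frac{\hat r}\vartheta\lesssim\frac{\hat r}\vartheta .
\]
Therefore $0\leq\Delta\lesssim\vartheta\hat r$. The definition of $\Delta$ can be rewritten as
\begin{equation}\label{decomp}
\mathbf r(\hat x)=-\frac{\hat\tau v}2\Big(1-\frac1v,\ 1+\frac1v\Big)+(\Delta,\Delta).
\end{equation}
It gives $\hat r\leq|\hat\tau|+\Delta$, hence $|\hat\tau|\geq\hat r/2$. For large $A$ we get $|\hat\tau v|\geq A\vartheta\hat r/2>2\Delta$. But $2\Delta-\hat\tau v=g(\hat x)>0$, so $\hat\tau v<0$. Consequently $\Phi$ takes the value $F(v)$ at the first term of \eqref{decomp}. By \eqref{philip} and Lemma \ref{step}($i$),
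\begin{equation}\label{po}
|v_{k+1}-F(v_k)|\leq L_0\vartheta
\end{equation}
for a constant $L_0$.

Take $A\geq3B^2L_0$ as well, and then fix $\kappa$. By \eqref{away}, \eqref{po} and Lemma \ref{pseudo}($ii$), we have $n\lesssim\log(1/\vartheta)\lesssim\log(1/\delta)$. If $w_{12}w_{21}=0$, then $ab=0$ and $n\lesssim1$.

Let $k_j$ be the first index at which the iterate lies in the ball and $d(x^k,S)^2\leq(1-\kappa)^j\rho_0^2$. If $k_{j+1}>k_j$, the argument applies at $x^{k_j}$ with $\log(1/\delta)=O(j+1)$. Thus $k_{j+1}-k_j=O(j+1)$ in general, and $k_{j+1}-k_j=O(1)$ if $ab=0$. Summing over $j$ proves both estimates.
\end{proof}

\begin{remark}
By \eqref{fejer}, the iterates converge in norm to some $x^*\in S$ with $\|x^k-x^*\|\leq2d(x^k,S)$. The estimates also tolerate rounding. If the $\alpha_i$ differ from resonant values by at most a small $\varepsilon$, then $F$ changes by $O(\varepsilon)$. So \eqref{po} holds for the resonant map, with a larger $L_0$, as long as $\|x^k\|^{p-1}\geq\varepsilon$. The fast error reduction continues down to that level.
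\end{remark}

\subsection{Nonresonant parameters}
We now show that no other constant parameters improve the worst-case order.

\begin{lemma}\label{trap}
Assume the parameters are not resonant. There are $q\geq1$ and a nondegenerate interval $J=[\chi_-,\chi_+]$, on which $M^q$ is defined, such that
\begin{itemize}
\item[($a$)] $M^q(J)\subset\operatorname{int}J$, or
\item[($b$)] $M^q(\chi_-)<\chi_-$ and $M^q(\chi_+)>\chi_+$.
\end{itemize}
If $\lambda=1$, then ($a$) can be achieved.
\end{lemma}
\begin{proof}
Let $\lambda=1$ and let $v^*$ be a periodic point of $F$. We have $M^q(\chi)=-1/F^{q-1}(V(\chi))$. If $q$ is a large multiple of the period, Lemma \ref{contr} shows that $M^q$ is a contraction near its fixed point $-1/v^*$. This gives ($a$).

Let $\lambda\neq1$. The numerator $\bar\mu_1-\bar\mu_2$ of $V(\chi)$ equals $\chi-\hat T(\chi)$, where $\hat T$ is the string averaging operator for the half-lines $(-\infty,-1]$ and $[1,\infty)$. Each string of $\hat T$ is piecewise affine, and its slopes are products of factors $1$ and $1-\alpha_i$. At every point some substep is active, so all slopes of $\hat T$ are less than $1$. Hence $V$ has a single zero $\chi_0$, and
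\[
M(\chi_0-)=+\infty,\qquad M(\chi_0+)=-\infty .
\]
Moreover, $M$ consists of finitely many rational pieces. Each of them, viewed as a rational function on $\mathbb R$, is $(1-\lambda)\chi+O(1)$ at infinity. Since $0<|1-\lambda|<1$, no piece of an iterate of $M$ is constant or the identity. Thus every iterate is piecewise strictly monotone and has finitely many fixed points.

If $\lambda<1$, let $(\chi_1,\chi_0)$ be the largest interval of this form on which $M>\chi_0$. Then $\chi_1$ is finite, and $M^2$ tends to $-\infty$ at the left end and to $+\infty$ at the right end. So ($b$) holds with $q=2$.

If $\lambda>1$, let $(-\infty,\chi_1)$, $\chi_1\leq\chi_0$, be the largest interval of this form on which $M>\chi_0$, and put $\Psi=M^2$. Near $-\infty$ we have $\Psi(\chi)=(\lambda-1)^2\chi+O(1)>\chi$. As $\chi\uparrow\chi_1$, the value $M(\chi)$ tends to $\chi_0$ from above or to $+\infty$, and in both cases $\Psi(\chi)\to-\infty$. So $\Psi(\chi)-\chi$ changes sign from positive to negative at some fixed point $\chi^*$.

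Near $\chi^*$, the map $\Psi$ sends each side of $\chi^*$ monotonically into one side. If a side is sent into itself, its points move strictly toward $\chi^*$. Then ($a$) holds with $q=2$ for a small interval whose part on the other side is short enough. Otherwise $\Psi$ is decreasing near $\chi^*$, and $\Psi^2$ is increasing. The function $\Psi^2(\chi)-\chi$ has a constant sign on each side, and applying $\Psi$ shows that the two signs are opposite. Hence ($a$) or ($b$) holds with $q=4$.
\end{proof}

\begin{theorem}\label{slow}
Assume the parameters are not resonant. There is $c>0$ such that for every small $\eta\geq0$ some starting point in $B(0,R)$ gives
\[
d(x^k,S)\geq c\,(k+1)^{-1/(2p-2)}\qquad\text{whenever }k+1\leq c\,\eta^{-(2p-2)/p}.
\]
For $\eta=0$ this holds for all $k$, and the order is exact: every starting point gives $\|x^k\|=O(k^{-1/(2p-2)})$. If $\eta=0$ and $\lambda=1$, this order is attained on an open set of starting points whose closure contains the solution. In the last two statements the constants may depend on $x^0$.
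\end{theorem}
\begin{proof}
Take $J$ and $q$ from Lemma \ref{trap}. Let $\Gamma$ be a compact neighborhood of $\bigcup_{0\leq j<q}M^j(J)$ on which $V\neq0$. Where $g>0$, put $\chi(x)=\tau(x)/g(x)$, so that $\mathbf r=\frac g2(1+\chi,1-\chi)$. Consider a point $x$ with $\xi\neq0$ small and
\begin{equation}\label{region}
f(\xi)\geq2\eta,\qquad\chi(x)\in\Gamma .
\end{equation}
Then $r(x)\asymp g(x)\asymp\|\xi\|^p$ and $|z|\lesssim\|\xi\|^p$, so $\|x\|\asymp\|\xi\|$. The nearest point of $S$ has norm at most $\|x\|$ and satisfies $f\leq\eta\leq f(\xi)/2$. By \eqref{lip},
\begin{equation}\label{dist}
d(x,S)\gtrsim\|\xi\| .
\end{equation}

Apply Lemma \ref{step} with $\rho=\|x\|$. The number $v=V(\chi(x))+O(\vartheta^2)$ is bounded away from zero. Hence
\[
h\lesssim g(x),\qquad\|\hat\xi-\xi\|\lesssim\vartheta g(x),\qquad\Delta\lesssim\vartheta^2g(x).
\]
Let $x'=(\xi',z')=x+\lambda(\hat x-x)$. The values of each $f_i$ at $\xi,\hat\xi,\xi'$ differ by $O(\vartheta^2g(x))$. Up to errors of this size, we therefore have
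\[
g(x')=g(\hat x)=g(x),\qquad\tau(\hat x)=-g(x)/v,\qquad\tau(x')=(1-\lambda)\tau(x)+\lambda\tau(\hat x).
\]
It follows that $g(x')>0$ and
\begin{equation}\label{model}
\chi(x')=M(\chi(x))+O(\|\xi\|^{2p-2}),\qquad\|\xi'-\xi\|\lesssim\|\xi\|^{2p-1}.
\end{equation}

Fix a small $\xi^0\neq0$, and parametrize the starting points above it by $\chi(x^0)\in J$. All iterates stay small by \eqref{fejer}. As long as \eqref{region} holds, \eqref{model} gives $\|\xi^{k+1}\|^{2-2p}\leq\|\xi^k\|^{2-2p}+O(1)$, and so
\begin{equation}\label{xi}
\|\xi^k\|\gtrsim(k+1)^{-1/(2p-2)} .
\end{equation}
For small $c$ this preserves the first condition in \eqref{region} throughout the stated range of $k$. We restrict all indices to that range.

Suppose that \eqref{region} holds up to time $jq$ and that $\chi(x^{jq})\in J$. By \eqref{model} and the uniform continuity of $M$ on $\Gamma$, it also holds for the next $q-1$ iterates. Furthermore,
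\[
\big|\chi(x^{(j+1)q})-M^q(\chi(x^{jq}))\big|
\]
is as small as we please, uniformly in $j$, if $\xi^0$ was chosen small enough.

In case ($a$) we conclude that $\chi(x^{jq})\in J$ for all $j$. In case ($b$) we construct compact intervals $J=J_0\supset J_1\supset\cdots$ such that $\chi(x^0)\mapsto\chi(x^{jq})$ maps $J_j$ onto $J$. Given $J_j$, the function $\chi(x^0)\mapsto\chi(x^{(j+1)q})$ is continuous on $J_j$ and takes values on both sides of $J$. So it maps some compact subinterval $J_{j+1}$ onto $J$. Choose $\chi(x^0)$ in all the $J_j$. In both cases \eqref{region} holds throughout the range, and \eqref{dist} and \eqref{xi} give the lower bound. For $\lambda=1$ and $\eta=0$, the argument applies to every small $\xi^0\neq0$ and every $\chi(x^0)\in\operatorname{int}J$, which gives the open set.

Finally let $\eta=0$ and let $x^0$ be arbitrary. As in the proof of Theorem \ref{fast}, the iterates enter a small ball. There Lemmas \ref{basic}, \ref{eb} and \ref{step} give $\|x^k\|^2-\|x^{k+1}\|^2\gtrsim\|x^k\|^{2p}$. Unless the solution is reached, $\|x^k\|^{2-2p}$ therefore grows at least linearly, which is the upper bound.
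\end{proof}

\begin{remark}
The last argument also applies to the plain iteration $x^{k+1}=T(x^k)$, since
\[
\|x\|^2-\|T(x)\|^2\geq2N(x)-\|T(x)-x\|^2\gtrsim D(x)^2 .
\]
Thus, for nonresonant parameters, generalized relaxation does not improve the worst-case order.
\end{remark}

\section{Applications}\label{apl}
We evaluate the criterion for two common arrangements of strings. Throughout this section $\lambda=1$.

\subsection{Disjoint strings}
Assume that each index belongs to exactly one string. This covers the sequential and the simultaneous methods.

\begin{corollary}\label{one}
If $1$ and $2$ lie in different strings, no parameters are resonant. Suppose they lie in the same string, with $1$ first, and write $\alpha_1\alpha_2=4\cos^2\phi$ with $0<\phi<\pi/2$. Then the parameters are resonant if and only if
\begin{equation}\label{res}
\sqrt{\alpha_1}\,\sin j\phi=\sqrt{\alpha_2}\,\sin(j+1)\phi\quad\text{for some integer }j\geq1\text{ with }(j+1)\phi<\pi .
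\end{equation}
In particular, for $\alpha_1=\alpha_2=\alpha$ and $\eta=0$, convergence is linear from every starting point if and only if
\[
\alpha=2\cos(\pi/n)\quad\text{for an odd integer }n\geq3 .
\]
\end{corollary}
\begin{proof}
In the first case $a=b=0$, and $\{0,\infty\}$ is a periodic orbit. In the second case $a=\alpha_2/\alpha_1$ and $b=0$, so $G=0$ on $(1,\infty]$. By \eqref{iso}, every orbit leaves $[0,1)$. Hence a periodic orbit exists if and only if the orbit of $0$ misses $1$. Let
\[
s_j=\sqrt{\frac{\alpha_1}{\alpha_2}}\ \frac{\sin j\phi}{\sin(j+1)\phi}\qquad\text{for }j\geq0,\ (j+1)\phi<\pi .
\]
These numbers increase from $s_0=0$. Suppose $s_j<1$. The identity $2\cos\phi\,\sin(j+1)\phi=\sin j\phi+\sin(j+2)\phi$ gives $G(s_j)=s_{j+1}$ if $(j+2)\phi<\pi$, and $G(s_j)=\infty$ otherwise. So the orbit of $0$ meets $1$ exactly when \eqref{res} holds. For equal parameters, \eqref{res} means $(2j+1)\phi=\pi$. Theorems \ref{fast} and \ref{slow} complete the proof.
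\end{proof}

For $\alpha=3/2$ the orbit is $0\mapsto2/3\mapsto6/5\mapsto0$. On two tangent balls the error is then of order $k^{-1/2}$ for an open set of starting points. For the golden ratio the orbit is $0\mapsto1/\alpha\mapsto1$, and convergence is linear from all of them.

The case $j=1$ of \eqref{res} is $\alpha_2=1$. Here a string that starts on the boundary of $C_2$ also ends there, so the extrapolation is nearly tangential. This is the mechanism of \cite{ABBIS,GPR}. For $j\geq2$ the cancellation builds up over several iterations, and it requires $\alpha_2>1$.

\subsection{Opposite strings}
Now take a string containing all indices, with $1$ before $2$, together with its reverse. Give them the weights $\omega$ and $1-\omega$, and let $\alpha_1=\alpha_2=\alpha$. Then $a=\omega$ and $b=1-\omega$. Let $\mathcal R_\alpha\subset(0,1)$ be the set of resonant weights. It resembles the exceptional parameter sets of contracted rotations \cite{LN}, and we use the rotation number method familiar from that setting.

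\begin{corollary}\label{two}
If $\alpha\leq1$, then $\mathcal R_\alpha$ is empty. If $1<\alpha<2$, then $\mathcal R_\alpha$ is closed in $(0,1)$, uncountable, and of Hausdorff dimension zero.
\end{corollary}
\begin{proof}
If $\alpha\leq1$, then $G(\infty)<1<G(0)$. So $G$ maps $[0,G(\infty)]$ and $[G(0),\infty]$ continuously into each other, and it has an orbit of period two.

Let $1<\alpha<2$ and write $F_\omega$ for $F$. The proofs of Lemmas \ref{contr} and \ref{pseudo} give constants that are uniform for $\omega$ in a compact interval $\Omega\subset(0,1)$. A periodic orbit of $F_\omega$ is an $\varepsilon$-orbit of $F_{\omega'}$, with $\varepsilon\to0$ as $\omega'\to\omega$. By Lemma \ref{pseudo}($i$), the complement of $\mathcal R_\alpha$ is open.

Define $\tilde F_\omega$ to be $F_\omega$ on $[-1,0)$ and $F_\omega+2$ on $[0,1)$, using the right limit at $0$. Extend it to $\mathbb R$ by $\tilde F_\omega(v+2)=\tilde F_\omega(v)+2$. Its branches have slopes bounded away from zero for $\omega\in\Omega$. Its jumps are upward; at odd integers this is because
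\[
G(\infty)=(1-\omega)\alpha<\frac1{\omega\alpha}=G(0).
\]
Let $\Theta_\omega$ be its inverse, made constant across the jumps. This map is continuous and nondecreasing, commutes with translation by $2$, and depends continuously on $\omega$ in the uniform norm. For such maps the limit
\[
\varrho(\omega)=\lim_{n\to\infty}\frac{v-\Theta_\omega^n(v)}{2n}
\]
exists uniformly in $v$, is independent of $v$, and is continuous in the map \cite[Section 3.7]{ALM}. Since $\Theta_\omega^n\circ\tilde F_\omega^n=Id$, it is the frequency with which any orbit of $\tilde F_\omega$ visits $[0,1)$ modulo $2$. So it is rational if $F_\omega$ has a periodic orbit.

For $\omega=1/2$ the two branches alternate, and $\varrho=1/2$. If $\omega^2\alpha>1$, then on the right branch $G\leq(1-\omega)\alpha<1$ and $G^2\leq1/(\omega^2\alpha)<1$, so $\varrho\leq1/3$. Thus $\varrho$ takes every irrational value in $(1/3,1/2)$, and $\mathcal R_\alpha$ is uncountable.

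By \eqref{G} there is $c>0$ such that $\tilde F_\omega-\tilde F_{\omega'}\geq c(\omega'-\omega)$ for $\omega<\omega'$ in $\Omega$. Put $\psi_j(\omega)=\tilde F_\omega^j(-1)$. Monotonicity gives
\[
\psi_j(\omega)-\psi_j(\omega')\geq c(\omega'-\omega)\qquad(j\geq1).
\]
Let $\omega\in\mathcal R_\alpha\cap\Omega$ and let $\varepsilon$ be small. By Lemma \ref{pseudo}($ii$), for some $1\leq j\lesssim\log(1/\varepsilon)$ the number $\psi_j(\omega)$ is within $3B^2\varepsilon$ of one of $0,2,\dots,2j$. Hence $\mathcal R_\alpha\cap\Omega$ is covered by $O(\log^2(1/\varepsilon))$ sets of diameter $O(\varepsilon)$, and it has dimension zero. Countably many intervals $\Omega$ cover $(0,1)$.
\end{proof}

For two tangent balls and $1<\alpha<2$, the worst-case error is therefore of order $k^{-1/2}$ for an open set of weights of full measure. For the uncountably many remaining weights it decays faster than every power of $k$.

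\section{Conclusion}
When two convex sets have a contact of order $p$, generalized relaxation improves the worst-case order of string averaging exactly for the resonant parameters. These are determined by the strings alone, and the improvement is uniform under small overlaps. For a single string with a common inner parameter they are $\lambda=1$ and $\alpha=2\cos(\pi/n)$ with $n\geq3$ odd. We have not shown that the exponent $\sqrt k$ in Theorem \ref{fast} is sharp when the two sets occur in both orders. Contacts of three or more active sets, and subgradient projections in place of metric projections, are not covered by our proofs.

\end{document}
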